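\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[english]{babel}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}

\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\aid}{\text{\upshape a-id}}
\DeclareMathOperator{\GM}{GM}

\title{On a Counting Argument for
\\
Gromov--Wasserstein Assignments on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Given $\alpha > 0$ and strictly increasing vectors $x,y \in \RR^n$, consider
  $$
  \max_{\sigma \in S_n} \;
  \sum_{i<k} |x_i - x_k|^\alpha \, |y_{\sigma(i)} - y_{\sigma(k)}|^\alpha .
  $$
  Beinert, Heiss and Steidl proved that both monotone permutations can miss
  this maximum once $n > 2 + 2^\alpha$, by an amount that is unbounded in $n$.
  We prove their full result in a few lines by counting pairs of differently
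  labelled points. The same count, applied to a new configuration, shows that
  the number of points need not grow with $\alpha$: counterexamples exist for
  all $n \ge 14$ and all $\alpha > 0$.
\end{abstract}

\section{Introduction}
M\'emoli's Gromov--Wasserstein (GW) distance \cite{Mem2011} compares two metric
measure spaces through the distances within each of them. For two sets of $n$
points on the line, its one-to-one version is a quadratic assignment problem,
and one may hope to solve it by sorting. This was asserted for squared distances
in the work on the sliced GW distance \cite{VFC+2019}. Beinert, Heiss and Steidl
\cite{BHS2022} disproved it for every cost $|s-t|^\alpha$, $\alpha>0$, and every
$n > 2+2^\alpha$. For $\alpha = 2$, the failure was later explored numerically
in \cite{DLV2022} and through duality in \cite{ZGMS2022}. For the maximum
distortion, a different objective, an example with repeated points is given in
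\cite{BGP2026}. We know of no proof other than that of \cite{BHS2022} which
covers all exponents.

That proof builds a family of points depending on a parameter $\epsilon$, with
a symmetry that reduces the anti-identity to the identity. It expands the
objective into seven groups of terms for the identity and four for a cyclic
shift, and then sets $\epsilon = 0$. From \cite{BHS2022} we keep the limiting
configuration, up to a reflection, and the use of continuity; the two values
compared in our proof appear there too. The simplification is that the special
family, the symmetry step and both expansions are replaced by one observation:
if two binary labels differ, then any third label differs from exactly one of
them. Working with labels also leads to a bound on $n$ that is independent of
$\alpha$, which appears to be new.

\section{Assignment Problems and Binary Labels in $\RR$}
Fix $\alpha > 0$ and put $c(s,t) \coloneqq |s-t|^\alpha$. Let $\mu$ and $\nu$ be
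the uniform probability measures on $x_1 < \dots < x_n$ and $y_1 < \dots < y_n$.
Restricting the GW problem to bijections gives the \emph{Gromov--Monge problem}
\begin{equation*}
  \GM(\mu,\nu) \coloneqq \min_{\sigma \in S_n} \frac{1}{n^2}
  \sum_{i,k=1}^n \bigl| c(x_i,x_k) - c(y_{\sigma(i)},y_{\sigma(k)}) \bigr|^2 ,
\end{equation*}
where $S_n$ is the symmetric group. Up to a term not involving $\sigma$, the
double sum equals $-4F_\sigma(x,y)$ with
\begin{equation*}
  F_\sigma(x,y) \coloneqq \sum_{i<k} c(x_i,x_k) \, c(y_{\sigma(i)},y_{\sigma(k)}).
\end{equation*}
So the \emph{assignment problem} is to maximize $F_\sigma(x,y)$ over $S_n$.
Sorting offers two candidates, $\id(i) \coloneqq i$ and
$\aid(i) \coloneqq n+1-i$.

The function $F_\sigma$ is defined and continuous on all of
$\RR^n \times \RR^n$, including vectors with repeated entries. If
$y \in \{0,1\}^n$, we call $y_{\sigma(i)}$ the \emph{label} of the point $x_i$.
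By definition we then have
\begin{equation} \label{eq:cut}
  F_\sigma(x,y) = \text{the sum of $c(x_i,x_k)$ over all pairs $i<k$ with different labels.}
\end{equation}

The following is the result of \cite[Proposition~1]{BHS2022}. We state it for
every admissible $n$ and for points in a fixed interval, so that the growth of
the gap cannot come from rescaling.

\begin{proposition} \label{prop:main}
  Let $\alpha > 0$, $n > 2 + 2^\alpha$ and $0 \le \delta < n - 2 - 2^\alpha$.
  Then some strictly increasing $x,y \in [-1,1]^n$ satisfy
  \begin{equation*}
    \max_{\sigma \in S_n} F_\sigma(x,y)
    > \max\bigl\{ F_{\id}(x,y), F_{\aid}(x,y) \bigr\} + \delta .
  \end{equation*}
  In particular, neither $\id$ nor $\aid$ is optimal, and the attainable gap
  tends to infinity with $n$.
\end{proposition}

\begin{proof}
  Start with
  \begin{equation*}
    x = (-1,0,\dots,0,1)
    \qquad\text{and}\qquad
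    y = (0,\dots,0,1,1).
  \end{equation*}
  Thus $x$ has two ends and $n-2$ middle points. In \eqref{eq:cut}, the pair of
  ends costs $2^\alpha$, an end and a middle point cost $1$, and two middle
  points cost nothing.

  Both $\id$ and $\aid$ give the ends different labels. Each middle point then
  differs in label from exactly one end, so
  $F_{\id} = F_{\aid} = 2^\alpha + (n-2)$. Let $\tau$ be a permutation that
  puts the two ones on the ends. Each middle point now differs from both ends,
  so $F_\tau = 2(n-2)$. Hence
  \begin{equation*}
    F_\tau - \max\{F_{\id}, F_{\aid}\} = n - 2 - 2^\alpha > \delta .
  \end{equation*}
  By continuity, the left-hand side still exceeds $\delta$ after $x$ and $y$
  are moved slightly to strictly increasing vectors in $[-1,1]^n$.
\end{proof}

The proof of the theorem of \cite{BHS2022} is now complete, and the rest of
this note goes beyond it. The term $2^\alpha$ in the threshold arises because
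the middle points are only half a diameter away from the ends. Moving twelve of
them outwards removes the dependence on $\alpha$.

\begin{proposition} \label{prop:uniform}
  For all $\alpha > 0$ and $n \ge 14$, there are strictly increasing
  $x,y \in \RR^n$ for which neither $\id$ nor $\aid$ maximizes $F_\sigma(x,y)$.
\end{proposition}

\begin{proof}
  Proposition~\ref{prop:main} covers $\alpha < 1$. For $\alpha \ge 1$, put
  $t \coloneqq 1 - 2^{-1/\alpha} \in (0,\frac12]$. Since
  $0 \le 1-2t \le (1-t)^2$, we have
  \begin{equation*}
    (1-t)^\alpha = \tfrac12
    \qquad\text{and}\qquad
    (1-2t)^\alpha \le \tfrac14 .
  \end{equation*}
  Keep $y = (0,\dots,0,1,1)$ and $\tau$ as above, let $r \coloneqq n-14$, and take
  \begin{equation*}
    x = \bigl( 0, \,
    \underbrace{t,\dots,t}_{6}, \,
    \underbrace{\tfrac12,\dots,\tfrac12}_{r}, \,
    \underbrace{1-t,\dots,1-t}_{6}, \, 1 \bigr).
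  \end{equation*}
  This vector is symmetric about $\frac12$, so $F_{\id} = F_{\aid}$. The two
  ones sit at the points $0$ and $1$ under $\tau$, and at the points $0$ and
  $t$ under $\aid$. Adding up the costs from these two points to the points
  labelled zero, we get from \eqref{eq:cut}
  \begin{align*}
    F_\tau
    &= 2 \bigl[ 6t^\alpha + r 2^{-\alpha} + 3 \bigr],
    \\
    F_{\aid}
    &= \bigl[ 5t^\alpha + r 2^{-\alpha} + 3 + 1 \bigr]
      + \bigl[ r (\tfrac12 - t)^\alpha + 6 (1-2t)^\alpha + \tfrac12 \bigr]
      \le 5t^\alpha + 2r \, 2^{-\alpha} + 6 .
  \end{align*}
  Therefore $F_\tau - \max\{F_{\id},F_{\aid}\} \ge 7t^\alpha > 0$. This
  difference stays positive when $x$ and $y$ are moved slightly to strictly
  increasing vectors.
\end{proof}

Together, the two propositions give counterexamples whenever
$n > \min\{2 + 2^\alpha, 13\}$. We do not claim that this bound is sharp, and we
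leave open the smallest size of a counterexample as a function of $\alpha$.

\begin{thebibliography}{9}

\bibitem{BHS2022}
R.~Beinert, C.~Heiss, and G.~Steidl.
\newblock On assignment problems related to Gromov--Wasserstein distances on the real line.
\newblock arXiv:2205.09006, 2022.

\bibitem{BGP2026}
J.~Breitung, T.~Gervens, and J.~P\"orzgen.
\newblock Graph distortion distances, Gromov--Hausdorff and the hardness of Gromov--Wasserstein.
\newblock arXiv:2610.16926, 2026.

\bibitem{DLV2022}
T.~Dumont, T.~Lacombe, and F.-X. Vialard.
\newblock On the existence of Monge maps for the Gromov--Wasserstein problem.
\newblock arXiv:2210.11945, 2022.

\bibitem{Mem2011}
F.~M\'emoli.
\newblock Gromov--Wasserstein distances and the metric approach to object matching.
\newblock \emph{Found. Comput. Math.}, 11(4):417--487, 2011.

\bibitem{VFC+2019}
T.~Vayer, R.~Flamary, R.~Tavenard, L.~Chapel, and N.~Courty.
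\newblock Sliced Gromov--Wasserstein.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume~32, 2019.
\newblock See arXiv:1905.10124 for the authors' notice of October 2022 on Theorem~3.1.

\bibitem{ZGMS2022}
Z.~Zhang, Z.~Goldfeld, Y.~Mroueh, and B.~K. Sriperumbudur.
\newblock Gromov--Wasserstein distances: entropic regularization, duality, and sample complexity.
\newblock arXiv:2212.12848, 2022.

\end{thebibliography}

\end{document}
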